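# Deterministic Linear Programming in Three Rounds of Comparisons when Arithmetic Is Counted Separately

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that if arithmetic is not charged, then linear programming problems with $n$ inequalities and $d$ variables can be solved deterministically in three parallel rounds of $O(dn)$ comparisons. The model is that of Ajtai and Megiddo, where a central processor of unlimited power directs the computation. For nondegenerate problems two rounds suffice, whereas for fixed $d$ a single round needs $\Omega(n\log n)$ comparisons. For fixed $d$ and $\epsilon>0$, a constant number of rounds of $n$ comparisons can be achieved with $O(\log n)$ rounds of arithmetic on $n^{1+\epsilon}$ processors, and it cannot be achieved with $o(\log n)$ such rounds. More generally, with free arithmetic, membership in any semialgebraic subset of $R^N$ defined over the rationals can be decided in three rounds with $6N+1$ comparisons in all.

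## 1. Introduction

Linear programming with $n$ inequalities in a fixed number $d$ of variables takes linear sequential time (Megiddo [15]), and almost surely constant time on $n$ randomized processors (Alon and Megiddo [2]). Ajtai and Megiddo [1] gave the first deterministic sub-logarithmic algorithm. They analyzed it in an extension of Valiant's comparison model, in which rounds of arithmetic and rounds of comparisons are counted separately. They obtained $O((\log\log n)^d)$ rounds of the first kind and $O((\log\log n)^{d+1})$ of the second. Goodrich [11] later reached $O((\log\log n)^d)$ time with linear work on a CRCW-PRAM (see also [10]). The natural limit appears to be Valiant's $\Omega(\log\log n)$ bound for finding the maximum [20]. That bound, however, concerns comparisons between input elements. We ask how many rounds of comparisons are needed when the compared quantities may be computed. We know of no earlier treatment of this question, even for $d=1$.

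We show that three rounds of $O(dn)$ comparisons suffice for every $d$. For nondegenerate problems in fixed dimension, with $O(n)$ comparisons per round, the answer is exactly two (Theorem 4.7). These algorithms use a great deal of arithmetic. For fixed $d$, at the price of a larger constant number of comparison rounds, we reduce it to $O(\log n)$ rounds on $n^{1+\epsilon}$ processors, and this number of rounds is optimal (Theorem 5.6). We do not obtain a faster PRAM algorithm. The work of the central processor is not counted, and the rounds of the two kinds together still number $\Omega(\log\log n)$.

The sequential cost of comparisons under free arithmetic is known as topological complexity, following Smale [18]. Rabin [17] showed that the maximum requires $n-1$ such comparisons, so for fixed $d$ our total is optimal up to a constant factor. With randomization and a small probability of error, $O(\log^2n)$ suffice for distinct inputs (Ting and Yao [19]). Grigoriev [12] showed that the signs of $m$ polynomials of degree $D$ in $N$ variables can be found with $O(N\log(mD))$ successive comparisons. This is the best general bound we know of, even if only one Boolean function of these signs is wanted. For that task we obtain $6N+1$ comparisons in three rounds, independently of $m$ and $D$ (Theorem 4.6). The Bröcker–Scheiderer theorem (see [6]) gives a bound with the same independence, namely $N$, for conjunctions of strict inequalities.

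The closest earlier idea comes from algebra. Pirutka [16] showed that roots of $N^2$ functions kill the ramification of a cohomology class on an $N$-dimensional variety, and Antieau, Auel, Ingalls, Krashen and Lieblich [3] put her construction in matrix form. As they do, we use redundant generic combinations of $N$ basic objects, so that accidental zeros do no harm. They obtain these objects by blowing up. We obtain them from the greedy algorithm, which also gives the size bounds needed in section 5.

## 2. Preliminaries

We first recall the model of [1]. The input is a point $x\in R^N$. Each processor holds a bounded number of reals, and the constant 1 is available. In an *arithmetic round* each processor performs one arithmetic operation. In a *comparison round* processors compare two numbers each and report $<$, $=$ or $>$. A central processor, whose computing power is unlimited, sees only these reports. It copies numbers between the processors, chooses the next operations, and must know the answer at the end. We always state the number of comparisons in a round. Since [1] allows a constant number of operations per step, $O(n)$ comparisons make one step of $n$ processors there. Logarithms are to base 2.

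A comparison reveals the sign of a rational function $P/Q$ of the input, which is the sign of the integer polynomial $PQ$. We call this polynomial a *test*. Conversely, any integer polynomial can serve as a test, since it can be evaluated monomial by monomial with a bounded number of extra registers.

The problem is

$$(P^d)\qquad \text{Minimize } c^Tz\quad\text{subject to}\quad a_i^Tz\ge b_i\quad(i=1,\dots,n),$$

where $z\in R^d$, so $N=(d+1)n+d$. If the $a_i$ $(i\in I)$ are linearly independent, let $z_I$ be the point of least norm with $a_i^Tz=b_i$ $(i\in I)$. It is a rational function of the input. We call $I$ an *optimal basis* if $z_I$ is feasible and $c$ is a nonnegative combination of the $a_i$ $(i\in I)$. Then $z_I$ is optimal, and every problem with an optimum has such a basis. The required answer is "infeasible," "unbounded," or an optimal basis.

The problem is *nondegenerate* if $n\ge d$ and the matrix with rows $(a_i^T,b_i)$ and $(c^T,0)$ has no vanishing minor except its corner entry. In this case the answer is unique, and by Cramer's rule it is determined by the signs of these minors.

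Let $f_1,\dots,f_m$ be integer polynomials, none of which has a zero in a set $U\subseteq R^N$. For $\alpha\in Z^m$ write $f^\alpha=\prod_j f_j^{\alpha_j}$. The sign of $f^\alpha$ depends on $\alpha$ only through its residue $\bar\alpha\in F_2^m$. Let $e_1,\dots,e_m$ be the unit vectors of $F_2^m$.

**Definition 2.1.** A *witness of class* $\bar\alpha$ is a quotient $u$ of integer polynomials which is defined, and has the sign of $f^\alpha$, everywhere on $U$. Given a constant $C\ge1$, we call $u$ *moderate at* $x$ if $1/C\le|u(x)|\le C$. A finite family of witnesses is *complete* if there is a $C$ such that for every $x\in U$, the classes of the witnesses that are moderate at $x$ span $F_2^m$.

The following proposition is useful because the algorithm need not know which witnesses are moderate.

**Proposition 2.2.** *If $U$ has a complete family of witnesses, then for every $F:\{\pm1\}^m\to\{\pm1\}$ there is a single test whose sign at every $x\in U$ is $F(\operatorname{sign}f_1(x),\dots,\operatorname{sign}f_m(x))$.*

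*Proof:* Suppose there are $r$ witnesses. Let

$$\rho_j=2^{-r}\sum_W\ \prod_{u\in W}\frac{u}{1+u^2}\ ,$$

where $W$ ranges over the subfamilies whose classes add up to $e_j$. On $U$, each product has the sign of $f_j$ and absolute value at most 1. For every $x\in U$, some $W$ consists of at most $m$ moderate witnesses, and each of them contributes a factor of absolute value at least $1/(2C)$. Hence $\rho_j$ has the sign of $f_j$, and $\mu\le|\rho_j|\le1$ on $U$, where $\mu=2^{-r}(2C)^{-m}$.

Choose an integer $K$ with $(1+\mu)^K>2^m$, and consider

$$\Phi=\sum_{\sigma\in\{\pm1\}^m}F(\sigma)\prod_{j=1}^m(1+\sigma_j\rho_j)^K .$$

All the products are nonnegative. The one for the true sign vector is positive and more than $2^m$ times as large as any other, so it determines the sign of $\Phi$. Write $\Phi=P/Q$, where $Q$ has no zero in $U$, and use the test $PQ$. ∎

We also need a case of the Gilbert–Varshamov bound.

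**Proposition 2.3.** *There are $5N$ vectors in $F_2^N$ such that every $4N$ of them span $F_2^N$.*

*Proof:* Choose the vectors at random. They fail only if some nonzero linear functional is nonzero on at most $N$ of them. The probability of this is at most $2^N2^{-5N}\sum_{i\le N}\binom{5N}{i}\le2^{(5h-4)N}<1$, where $h<0.73$ is the binary entropy of $1/5$. ∎

## 3. The one-dimensional case

Consider the problem of minimizing $z$ subject to $z\ge x_i$ $(i=1,\dots,n)$, that is, of finding the index of a maximum. Here the first round is very simple. For $i=2,\dots,n$, let

$$p_i=\prod_{j<i}(x_i-x_j),\qquad p_i'=\frac{\partial p_i}{\partial x_i},\qquad h_i=\frac{p_i'}{p_i}=\sum_{j<i}\frac1{x_i-x_j}\ .$$

We test all the $p_i$ and $p_i'$. Let $U$ be the set of inputs with a given outcome. The set $G=\{1\}\cup\{i\mid p_i\ne0\}$ of the first occurrences of the different values is constant on $U$. So is the sign $\sigma_i$ of $h_i$ for $i\in G\setminus\{1\}$.

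**Proposition 3.1.** *The polynomials $f_{ij}=x_i-x_j$ $(i,j\in G,\ j<i)$ have a complete family of witnesses on $U$.*

*Proof:* Write $e_{ij}=e_{ji}$ for the class of $f_{ij}$. We take the ratios $f_{ij}/f_{kl}$, of class $e_{ij}+e_{kl}$. If $\sigma_i\neq0$, we also take the functions $\sigma_ih_if_{ij}$, of class $e_{ij}$. Let $C=3n$, fix $x\in U$, and let $W$ be the span of the classes of the moderate witnesses. We prove by induction on $i\in G$ that $e_{il}\in W$ for all $l<i$ in $G$.

Let $x_j$ $(j\in G,\ j<i)$ be an earlier value nearest to $x_i$, and let $\delta=|x_i-x_j|$. Then $|h_i|\le n/\delta$. If $|h_i|\ge1/(2\delta)$, then $\sigma_ih_if_{ij}$ is moderate, so $e_{ij}\in W$. Otherwise, the terms of $h_i$ whose sign is opposite to that of $x_i-x_j$ have total absolute value greater than $1/(2\delta)$. Hence some $x_k$ $(k\in G,\ k<i)$ lies on the other side of $x_i$, at distance at most $2n\delta$. Thus $2\delta\le|x_j-x_k|\le(2n+1)\delta$, which gives $e_{ij}+e_{jk}\in W$. By induction $e_{jk}\in W$, so again $e_{ij}\in W$.

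Now let $l<i$ be any other member of $G$. If $|x_i-x_l|\le2\delta$, then $e_{il}+e_{ij}\in W$. If not, then $|x_j-x_l|/|x_i-x_l|$ lies in $[\frac12,\frac32]$, so $e_{il}+e_{jl}\in W$. In both cases $e_{il}\in W$. ∎

**Theorem 3.2.** *With free arithmetic, a maximum of $n$ reals can be found in two rounds, of $2(n-1)$ and $\lceil\log n\rceil$ comparisons. If the inputs are known to be distinct, then $n-1$ comparisons suffice in the first round.*

*Proof:* Apply Proposition 2.2 to each binary digit of the index of the largest $x_i$ $(i\in G)$. For distinct inputs $G$ is known, and it suffices to test the products $p_ip_i'$. ∎

We next prove two lower bounds. Both hold for tests with arbitrary real coefficients.

**Proposition 3.3.** *Let $q$ be a nonzero polynomial. If one round of $M$ tests finds the maximum of every input with distinct coordinates and $q(x)\ne0$, then $M\ge\log n!$.*

*Proof:* We may assume that no test is identically zero. Let $\Delta\ge2$ exceed the degrees of $q$ and of all the tests. For a permutation $\pi$, define $x^\pi$ by $x^\pi_{\pi(k)}=t^{\Delta^{n-k}}$. If $t$ is large, each of these polynomials is dominated at $x^\pi$ by its leading term in the lexicographic order given by $\pi(1),\pi(2),\dots$. This remains true if some coordinates are negated. In particular, none of the polynomials vanishes at these points.

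Suppose $2^M<n!$. Then two points $x^\pi$ and $x^{\pi'}$ give the same outcome. Let $k$ be the first position where $\pi$ and $\pi'$ differ, and negate the coordinates $\pi(1),\dots,\pi(k-1)$ in both points. The two leading terms of any test have the same exponents in these variables, so the two new points again give the same outcome. But their maxima are at $\pi(k)$ and $\pi'(k)$, a contradiction. ∎

**Proposition 3.4.** *Suppose the maximum is found with $A$ arithmetic rounds, on any number of processors, and $R$ rounds of at most $M$ comparisons, where $M\ge n$. Then*

$$2^R\,\bigl(2A+3+\log(M/n)\bigr)\ \ge\ \log n .$$

*Proof:* We adapt Valiant's adversary [20]. Every test involves at most $k=2^{A+1}$ variables. The adversary keeps a set of $\nu$ live variables, fixed values for the others, and an open interval $J$ above these values. All the tests made so far have constant signs as the live variables range independently over $J$.

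Given a new round, join two live variables if some test involves both. There are at most $Mk^2/2$ edges. By Turán's theorem there is an independent set of size at least $\nu^2/(\nu+Mk^2)\ge\nu^2/Q$, where $Q=2Mk^2$. Keep this set alive, and fix the other live variables in the lower half of $J$. Each new test now depends on at most one variable. Hence all of them have constant signs on some subinterval of the upper half of $J$, which becomes the new $J$.

At the end $\nu\ge Q(n/Q)^{2^R}$, and the maximum is known only if $\nu\le1$. Thus $(Q/n)^{2^R}\ge Q\ge n$. ∎

## 4. The general $d$-dimensional case

We now construct a first round for arbitrary nonzero integer polynomials $f_1,\dots,f_m$ in $N$ variables. By adding copies of the polynomial 1, we may assume $m>N$. Let $\Omega$ be the set of points where none of them vanishes.

### 4.1 Products of moderate size

For $\alpha\in Z^m$, let

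$$y_\alpha=\frac{f^\alpha}{1+f^{2\alpha}}\ .$$

This is a witness of class $\bar\alpha$ on $\Omega$, and $|y_\alpha|\le\frac12$. We show that these witnesses, which need no comparisons, fall short of completeness by at most $N$ dimensions. The argument is a familiar one from the study of logarithmic limit sets [5].

**Proposition 4.1.** *There are an integer $B\ge1$ and a $\gamma>0$ with the following property. Let $E=\{-B,\dots,B\}^m$. For every $x\in\Omega$, the residues of those $\alpha\in E$ with $|y_\alpha(x)|\ge\gamma$ span a subspace of dimension at least $m-N$.*

*Proof:* Any $N+1$ polynomials in $N$ variables are algebraically dependent. So for each set $J$ of $N+1$ indices we can fix a relation $\sum_\beta\lambda_\beta f^\beta=0$, with nonzero integer coefficients and distinct exponent vectors $\beta\ge0$ supported on $J$. Let $B$ bound all the exponents, let $H$ bound all the sums $\sum_\beta|\lambda_\beta|$, and let $\gamma=1/(2H)$.

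Suppose the subspace has dimension less than $m-N$ at $x$. Then for some $J$ of size $N+1$, the vectors $e_j$ $(j\in J)$ are independent modulo this subspace. The relation for $J$ has at least two terms. Let $f^\beta$ and $f^{\beta'}$ be its largest and second largest monomials in absolute value at $x$. Then $1\le|f^{\beta-\beta'}(x)|\le H$.

Divide $\beta-\beta'$ by the greatest common divisor of its coordinates. The resulting $\alpha\in E$ still satisfies $1\le|f^\alpha(x)|\le H$, so $|y_\alpha(x)|\ge\gamma$. But $\bar\alpha$ is nonzero and supported on $J$, which contradicts the choice of $J$. ∎

Call a subset $I\subseteq E$ *independent* if the residues of its members are linearly independent, and write $y^I=\prod_{\alpha\in I}y_\alpha$. Given $x\in\Omega$, scan $E$ in order of decreasing $|y_\alpha(x)|$, keeping each vector that is independent of those already kept. Let $\alpha_1,\dots,\alpha_m$ be the result. The optimality of the greedy algorithm in a matroid and Proposition 4.1 give, respectively:

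(i) for every $k$, the set $\{\alpha_1,\dots,\alpha_k\}$ maximizes $|y^I(x)|$ among the independent sets of size $k$;

(ii) $|y_{\alpha_k}(x)|\ge\gamma$ for $k\le m-N$.

These vectors are used only in the analysis.

### 4.2 Avoiding cancellation

Regard the vectors of Proposition 2.3 as subsets $S_1,\dots,S_{5N}$ of $\{1,\dots,N\}$. Let $\mathcal T_t$ be the list of all products

$$T=\prod_{k\in S_t}y^{I_k},$$

where each $I_k$ is an independent set of size $m-N+k$. Such a $T$ is a witness on $\Omega$, whose class is the sum of the classes of its factors. The functions that we test are

$$g_t=\sum_{T\in\mathcal T_t}\theta_{t,T}\,T\qquad(t=1,\dots,5N),$$

for suitable coefficients $\theta$. A single such sum may be much smaller than its largest term, but this cannot happen to many of the sums at once.

**Proposition 4.2.** *For every $\theta$ outside the zero set of some nonzero polynomial, there is an $\eta>0$ such that at every $x\in\Omega$, at least $4N$ indices $t$ satisfy*

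$$|g_t(x)|\ \ge\ \eta\max_{T\in\mathcal T_t}|T(x)| .$$

*Proof:* We use the standard properties of the dimension of semialgebraic sets [6]. Let $\tau_t(x)$ be the vector $(T(x))_{T\in\mathcal T_t}$ divided by its maximum norm. The map $x\mapsto(\tau_1(x),\dots,\tau_{5N}(x))$ is semialgebraic. Hence the closure $Y$ of its image is a compact semialgebraic set of dimension at most $N$. At every point of $Y$, each $\tau_t$ is nonzero.

Let $Q$ be the total number of coefficients, and let $J$ be a set of $N+1$ indices. For a fixed $\tau\in Y$, the equations $\theta_t\cdot\tau_t=0$ $(t\in J)$ involve disjoint sets of coefficients, so they define a subspace of dimension $Q-N-1$. The set of pairs $(\tau,\theta)$ satisfying them therefore has dimension at most $Q-1$, and so does its projection to the space of the $\theta$'s. The union of these projections over all $J$ lies in the zero set of a nonzero polynomial.

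For $\theta$ outside this set, each of the functions $\max_{t\in J}|\theta_t\cdot\tau_t|$ is positive on $Y$. By compactness they have a common lower bound $\eta>0$. Thus no $N+1$ indices can fail at the same point. ∎

We fix an integer vector $\theta$ with this property.

**Proposition 4.3.** *Let $U$ be the set of points of $\Omega$ where $g_1,\dots,g_{5N}$ have given signs $\sigma_1,\dots,\sigma_{5N}$. Then on $U$, every $\pm1$-valued function of the signs of $f_1,\dots,f_m$ is the sign of a single test.*

*Proof:* By Proposition 2.2 it suffices to give a complete family of witnesses. We take the $y_\alpha$ $(\alpha\in E)$, and the quotients $\sigma_tg_t/T$ with $\sigma_t\ne0$ and $T\in\mathcal T_t$. Since $\sigma_tg_t>0$ on $U$, such a quotient is a witness of the same class as $T$. Let $C$ be the largest of $1/\gamma$, $1/\eta$ and the sums $\sum_T|\theta_{t,T}|$.

Fix $x\in U$, let $\alpha_1,\dots,\alpha_m$ be its greedy vectors, and let $W$ be the span of the classes of the moderate witnesses. By (ii), $W$ contains $\bar\alpha_1,\dots,\bar\alpha_{m-N}$. Put

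$$w_k=\bar\alpha_1+\cdots+\bar\alpha_{m-N+k}\qquad(k=1,\dots,N).$$

By (i), a term $T_t^*\in\mathcal T_t$ of largest absolute value at $x$ is obtained by taking $I_k=\{\alpha_1,\dots,\alpha_{m-N+k}\}$ for all $k\in S_t$. Its class is $\sum_{k\in S_t}w_k$.

By Proposition 4.2, for at least $4N$ indices $t$ we have $\sigma_t\neq0$ and the witness $\sigma_tg_t/T_t^*$ is moderate. The corresponding sets $S_t$ span $F_2^N$, so $W$ contains every $w_k$. Taking successive differences, we see that it contains every $\bar\alpha_k$. Hence $W=F_2^m$. ∎

### 4.3 Degenerate inputs

We now allow some $f_j$ to vanish, so that sign vectors lie in $\{-1,0,1\}^m$. Let $Z(x)=\{j\mid f_j(x)=0\}$. A *system of selectors* for a set $X\subseteq R^N$ is a finite family of nonnegative integer polynomials $p_\lambda$ and index sets $Z_\lambda$, such that at every $x\in X$ exactly one $p_\lambda$ is nonzero, and $Z(x)=Z_\lambda$ for this $\lambda$.

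**Proposition 4.4.** *If $X$ has a system of selectors, then any function of the sign vector with $L$ values can be computed on $X$ in two rounds, of $5N$ and $\lceil\log L\rceil$ comparisons.*

*Proof:* Encode the values in binary. For each $\lambda$, apply Proposition 4.3 to the polynomials $f_j$ $(j\notin Z_\lambda)$, taking the other signs to be zero. This gives polynomial tests $g_t^\lambda$ and, for each outcome $\sigma$ of these, a test $q_r^{\lambda,\sigma}$ for the $r$th digit of the answer. If $\sigma$ cannot occur, let $q_r^{\lambda,\sigma}=0$.

In the first round we test $\sum_\lambda p_\lambda g_t^\lambda$ for every $t$. If the outcome is $\sigma$, we then test $\sum_\lambda p_\lambda q_r^{\lambda,\sigma}$ for every $r$. At any $x\in X$ only the summands with the correct $\lambda$ survive. So the second round gives the digits of the answer, although $\lambda$ is never determined. ∎

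**Proposition 4.5.** *There is a round of $N$ tests such that, for each outcome, the set of inputs with this outcome has a system of selectors.*

*Proof:* By a variety we mean the complex zero set of a prime ideal of rational polynomials. Let $\mathcal V$ be the smallest family of varieties that contains the whole space and, together with $V$ and $V'$, the components of $V\cap V'$ and of each $V\cap\{f_j=0\}$. Every member other than the whole space arises from members of larger dimension. By descending induction on the dimension, $\mathcal V$ is finite.

Let $p_V$ be the sum of the squares of a finite set of integer polynomials defining $V$. For $k=0,\dots,N-1$, we test the product of the $p_V$ over the members of dimension $k$. The outcome determines the least dimension $k\le N$ of a member $V$ containing $x$. By the minimality of $k$, this $V$ is unique, and $f_j(x)=0$ if and only if $f_j$ vanishes on all of $V$. As the selector of a $k$-dimensional member $V$ we can therefore take the product of the $p_{V'}$ over the other $k$-dimensional members $V'$. ∎

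Propositions 4.3–4.5 together give the following.

**Theorem 4.6.** *With free arithmetic, any $L$-valued function of the signs of finitely many nonzero integer polynomials in $N$ variables can be computed in three rounds, of $N$, $5N$ and $\lceil\log L\rceil$ comparisons. If it is known that none of the polynomials vanishes at the input, then the first round can be omitted.*

**Theorem 4.7.** *Suppose arithmetic is free.*

(i) *For all $n$ and $d$, the problem $(P^d)$ can be solved in three rounds of at most $5((d+1)n+d)$ comparisons each.*

(ii) *Nondegenerate problems can be solved in two such rounds.*

(iii) *Solving all nondegenerate problems in one round requires at least $\log\,(n-d+1)!$ comparisons.*

*Proof:* If there are several optimal bases, take the first in some fixed order. The answer then has at most $2^n+2$ values. By Tarski's quantifier elimination, it is a function of the signs of finitely many integer polynomials. For nondegenerate problems we may use the minors. Thus (i) and (ii) follow from Theorem 4.6.

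For (iii), fix $a_k$ near the $k$th unit vector for $k<d$, all the other $a_i$ near the $d$th unit vector, and $c$ near $(1,\dots,1)$. Choose them so that the matrix they form has no vanishing minor. For every $i\ge d$, the vector $c$ is a positive combination of $a_1,\dots,a_{d-1},a_i$. Fix generic values of $b_1,\dots,b_{d-1}$. On the line where the first $d-1$ constraints are tight, constraint $i\ge d$ reads $c^Tz\ge x_i$, where $x_i$ is an increasing affine function of $b_i$. The problem is nondegenerate outside the zero set of a nonzero polynomial $q(x_d,\dots,x_n)$. Its optimal basis is then $\{1,\dots,d-1,i\}$, where $x_i$ is the maximum. Now apply Proposition 3.3. ∎

## 5. The problem of the arithmetic cost

The tests of section 4 are too large to be applied efficiently to the whole input. We will apply them only to very small blocks of constraints. This frees enough comparisons for a method with cheaper arithmetic to take over. From now on $d$ is fixed, and constants may depend on it.

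A *block* is a list of $s$ constraints. Let $f_1,\dots,f_m$ be all the minors of the matrix with rows $(a_i^T,b_i)$, so $m=O(s^{d+1})$ and $N=(d+1)s$. Their sign vector is the *type* of the block. In general, $m$ polynomials of degree at most $D$ in $N$ variables have $(mD)^{O(N)}$ sign vectors [4]. Hence there are $2^{O(s\log s)}$ types. Call a test *cheap* if it has an arithmetic circuit of size $s^{O(1)}$ and depth $O(\log s)$ with no constant other than 1.

We will test coefficients of polynomials in $u$ of the form

$$\prod_{j=1}^m\bigl(\chi_j+uf_j^{\,k_j}\bigr),\qquad\chi_j\in\{\pm1\},\quad k_j\in\{1,2\}.\qquad(*)$$

These tests are cheap. Indeed, by Lagrange interpolation, $m!$ times any coefficient is a linear combination of the values at $u=0,\dots,m$, with integer weights of $O(m\log m)$ digits.

**Proposition 5.1.** *The number $\zeta$ of vanishing minors can be found in $O(1)$ rounds of $s$ cheap tests.*

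*Proof:* The coefficient of $u^k$ in $\prod_j(1+uf_j^2)$ is positive if and only if $k\le m-\zeta$. Each round of $s$ such tests divides the range of possible values by about $s+1$, and $m=O(s^{d+1})$. ∎

The next proposition uses products to separate sign vectors, as in [12] and [19]. Kupfer [13] adapted the tests of [19] to inputs with ties.

**Proposition 5.2.** *The type of a block can be found in $O(1)$ rounds of $O(s\log s)$ cheap tests.*

*Proof:* First find $\zeta$. The coefficient of $u^{m-\zeta}$ in $(*)$ has the sign

$$\prod_{f_j=0}\chi_j\ \prod_{f_j<0}(-1)^{k_j}.$$

If the $\chi_j$ and $k_j$ are chosen independently and uniformly, two different types give different values of this expression with probability $\frac12$. So if there are $P$ types, some $2\lceil\log P\rceil$ choices separate all the pairs. We make these tests in one round. ∎

The factor $\log s$ can be removed at the price of more arithmetic. Let $\exp_0(s)=s$ and $\exp_{k+1}(s)=2^{\exp_k(s)}$.

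**Proposition 5.3.** *There is a constant $\kappa$ such that any function of the type with at most $2^s$ values can be computed in $O(1)$ rounds of $O(s)$ comparisons, with at most $\exp_\kappa(s)$ arithmetic operations.*

*Proof:* First find $\zeta$. The polynomials $\prod_{j\notin Z}f_j^2$, where $|Z|=\zeta$, then form a system of selectors, and we apply Proposition 4.4. Call a quantity *elementary* if it is at most $\exp_k(s)$ for some constant $k$. We check that for every $Z$, all the parameters of the construction are elementary.

Consider $B$ and $H$ in Proposition 4.1. Let $D=d+1$ and $B=((N+1)D)^N+1$. The $B^{N+1}$ products $f^\beta$ with $0\le\beta_j<B$ $(j\in J)$ have degree less than $(N+1)BD$ in each variable. They lie in a space of dimension $((N+1)BD)^N<B^{N+1}$, so they are linearly dependent. Cramer's rule gives a relation with elementary $H$. It follows that $1/\gamma$ and the lengths of the lists $\mathcal T_t$ are elementary.

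For $\theta$ and $\eta$ we use effective quantifier elimination [4]. A first-order formula over the reals with integer coefficients has a quantifier-free equivalent whose length, degrees and coefficients are bounded by a tower of fixed height in those of the given formula. Apply this to the statement that no $\eta>0$ satisfies Proposition 4.2 for $\theta$. It defines a set with empty interior, which therefore lies in the zero set of the product of the nonzero polynomials in the quantifier-free formula. This product has elementary degree $\Delta$, and it is nonzero at some $\theta$ with coordinates in $\{0,\dots,\Delta\}$. Fix this $\theta$, and eliminate the quantifiers from the condition on $\eta$. The admissible $\eta$ form an interval starting at 0. Its other end, if finite, is a positive root of an integer polynomial with elementary coefficients. Hence $1/\eta$ can be taken elementary.

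Consequently $C$, the number $r$ of witnesses, and the exponent $K$ of Proposition 2.2 are elementary. The displayed formulas for $g_t$, $\rho_j$ and $\Phi$, with numerators and denominators computed separately, now take an elementary number of operations. ∎

We combine the blocks by Clarkson's method [9]. It was made deterministic by Chazelle and Matoušek [8], and the use of a separate net for each block follows Chan [7].

**Proposition 5.4.** *For sufficiently large $s$, every block has a subset of at most $s^{2/3}$ constraints, called its net and depending only on its type, such that every point satisfying the net violates at most $s^{1/2}$ constraints of the block.*

*Proof:* Consider, for every point, the set of constraints that it violates. There are $O(s^d)$ such sets. Their family depends only on the type, since the solvability of a system of weak and strict linear inequalities is determined by the signs of its minors. A random sample of $\lfloor s^{2/3}\rfloor$ constraints misses a given set of more than $s^{1/2}$ constraints with probability $e^{-\Omega(s^{1/6})}$. So some sample meets all such sets in the family. ∎

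To avoid ties and unbounded subproblems, we use the regularization of [14]. Let $\omega$ be sufficiently large, depending on the input. For a feasible set $S$ of constraints, let $z(S)$ be the point satisfying $S$ that is nearest to $-\omega c$.

If the $a_i$ $(i\in I)$ are linearly independent, then the projection of $-\omega c$ on $\{z\mid a_i^Tz=b_i\ (i\in I)\}$ is $z_I+\omega v_I$, where $v_I$ is the projection of $-c$ on the parallel linear subspace. Call $I\subseteq S$ a *support* of $S$ if this point satisfies $S$ and $z_I+\omega v_I+\omega c$ is a nonnegative combination of the $a_i$ $(i\in I)$. By the Kuhn–Tucker conditions and Carathéodory's theorem, $S$ is feasible if and only if it has a support $I$, and then $z(S)=z(I)=z_I+\omega v_I$.

Linear independence is tested by a Gram determinant. After multiplication by this determinant, each of the other conditions has the form $P+\omega P'\ge0$, where $P$ and $P'$ are polynomials of bounded size. It is decided by the signs of $P'$ and $P$, so $\omega$ is never computed.

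To *solve* $S$ means to find a support or to learn that there is none. By trying every $I$, this can be done with $O(|S|^{d+1})$ tests of bounded size in one round. If $I$ is a support of the whole problem, one more test finishes $(P^d)$. For if $v_I\ne0$, then $a_i^Tv_I\ge0$ for all $i$ and $c^Tv_I=-\|v_I\|^2<0$, so the problem is unbounded. If $v_I=0$, then letting $\omega\to\infty$ shows that $I$ is an optimal basis.

**Proposition 5.5.** *Let $s$ be sufficiently large. Suppose a set $S$ of $\nu\ge s^2$ constraints is divided into blocks of size $s$, whose nets are known, and a remainder of fewer than $s$ constraints. Then $S$ can be solved by solving in turn at most $d+2$ subsets of size at most $\nu/s^{1/4}$, each followed by one round of $O(\nu)$ tests of bounded size.*

*Proof:* Let $S_1$ consist of the nets and the remainder. In step $k$ we solve $S_k$. If it is infeasible, so is $S$. Otherwise we find the set $V_k$ of the constraints of $S$ violated by $z(S_k)$. If $V_k$ is empty, then the support of $S_k$ is a support of $S$. If not, let $S_{k+1}=S_k\cup V_k$. By Proposition 5.4, $|V_k|\le\nu s^{-1/2}$.

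Let $I^*$ be a support of $S$ if $S$ is feasible. Otherwise let it be an infeasible subset of at most $d+1$ constraints, which exists by Helly's theorem. We claim that a nonempty $V_k$ meets $I^*$. This is clear if $I^*$ is infeasible. In the other case, $z(S_k)$ is at least as near to $-\omega c$ as $z(S)=z(I^*)$. If it satisfied $I^*$, it would equal $z(S)$, and $V_k$ would be empty.

Thus every enlargement adds a new member of $I^*$, and there are at most $d+1$ enlargements. Finally,

$$|S_k|\le\nu s^{-1/3}+s+(d+1)\nu s^{-1/2}\le\nu s^{-1/4}.\qquad∎$$

**Theorem 5.6.** *For every fixed $d$ and $\epsilon>0$, the problem $(P^d)$ can be solved with $O(1)$ rounds of at most $n$ comparisons, together with either $O(\log n)$ arithmetic rounds on $n^{1+\epsilon}$ processors or $O(n^\epsilon)$ arithmetic rounds on $n$ processors. Every algorithm with $O(1)$ rounds of $O(n)$ comparisons needs $\Omega(\log n)$ arithmetic rounds, on any number of processors.*

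*Proof:* We may assume that $\epsilon\le1$ and $n$ is large. Let $\delta\le1/(2d+2)$ be a small positive constant, and let $s^*=\lfloor n^\delta\rfloor$. Let $s_0$ be the largest integer with $\exp_\kappa(s_0)\le\log n$, and define

$$s_{j+1}=\min\bigl\{s^*,\ \lfloor2^{\,s_j^{1/4}}\rfloor\bigr\}.$$

The algorithm is recursive. A set of at most $(s^*)^2$ constraints is solved directly with $O(n)$ tests. A larger set at depth $j$ is divided into blocks of size $s_j$. We find the nets of all the blocks in parallel and apply Proposition 5.5.

At depth 0 the nets are found by Proposition 5.3, with $O(n)$ comparisons per round. At depth $j\ge1$ they are found by Proposition 5.2. The set then has $\nu\le n/s_{j-1}^{1/4}$ constraints, so a round has $O(\nu\log s_j)=O(n)$ comparisons.

The number $s_0$ tends to infinity with $n$, and $\exp_{\kappa+1}(s_0+1)>n$. For large $s$, two applications of the map $s\mapsto\lfloor2^{s^{1/4}}\rfloor$ give more than $2^{s+1}$. Hence $s_j=s^*$ after $O(\kappa)$ levels, and the recursion ends after $O(1/\delta)$ more. The recursion tree has bounded depth and degree at most $d+2$, so it has $O(1)$ nodes. We execute them one after another. This takes $O(1)$ rounds of $O(n)$ comparisons, each of which can be split into $O(1)$ rounds of $n$.

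Before each comparison round we evaluate $O(n)$ circuits. Those that come from Proposition 5.3 have size at most $\log n$. The others have size $n^{O(\delta)}$ and depth $O(\log n)$. Choose $\delta$ so that all the sizes are at most $n^{\epsilon/2}$. With $n^{1+\epsilon}$ processors the circuits are evaluated simultaneously. With $n$ processors they are evaluated in $O(n^{\epsilon/2})$ batches of $O(\log n)$ rounds, and only the input and the $O(n)$ results are kept between batches.

The lower bound follows from Proposition 3.4, applied to the instances in the proof of Theorem 4.7(iii). In those instances each input number depends on at most one of the $x_i$. ∎

**Remark 5.7.** For fixed $d$ and $O(n)$ comparisons per round, Theorem 4.7 determines the number of comparison rounds exactly for nondegenerate problems. For arbitrary problems it shows that the number is two or three. By Theorem 3.2, ties do not force a third round for the maximum. We do not know whether degeneracy forces one for $(P^d)$.

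## References

[1] M. Ajtai and N. Megiddo, "A deterministic poly(log log N)-time N-processor algorithm for linear programming in fixed dimension," *SIAM J. Comput.* **25** (1996) 1171–1195.

[2] N. Alon and N. Megiddo, "Parallel linear programming in fixed dimension almost surely in constant time," *J. ACM* **41** (1994) 422–434.

[3] B. Antieau, A. Auel, C. Ingalls, D. Krashen, and M. Lieblich, "Period-index bounds for arithmetic threefolds," *Invent. Math.* **216** (2019) 301–335.

[4] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[5] G. M. Bergman, "The logarithmic limit-set of an algebraic variety," *Trans. Amer. Math. Soc.* **157** (1971) 459–469.

[6] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[7] T. M. Chan, "Improved deterministic algorithms for linear programming in low dimensions," *ACM Trans. Algorithms* **14** (2018), Article 30.

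[8] B. Chazelle and J. Matoušek, "On linear-time deterministic algorithms for optimization problems in fixed dimension," *J. Algorithms* **21** (1996) 579–597.

[9] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM* **42** (1995) 488–499.

[10] M. E. Dyer and S. Sen, "Fast and optimal parallel multidimensional search in PRAMs with applications to linear programming and related problems," *SIAM J. Comput.* **30** (2000) 1443–1461.

[11] M. T. Goodrich, "Fixed-dimensional parallel linear programming via relative ε-approximations," in: *Proc. 7th ACM-SIAM Symposium on Discrete Algorithms*, 1996, pp. 132–141.

[12] D. Grigoriev, "Topological complexity of the range searching," *J. Complexity* **16** (2000) 50–53.

[13] R. Kupfer, "Parity tests with ties," arXiv:2604.19158, 2026.

[14] O. L. Mangasarian and R. R. Meyer, "Nonlinear perturbation of linear programs," *SIAM J. Control Optim.* **17** (1979) 745–752.

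[15] N. Megiddo, "Linear programming in linear time when the dimension is fixed," *J. ACM* **31** (1984) 114–127.

[16] A. Pirutka, "A bound to kill the ramification over function fields," *J. Algebra* **377** (2013) 173–178.

[17] M. O. Rabin, "Proving simultaneous positivity of linear forms," *J. Comput. Sys. Sci.* **6** (1972) 639–650.

[18] S. Smale, "On the topology of algorithms, I," *J. Complexity* **3** (1987) 81–89.

[19] H. F. Ting and A. C. Yao, "A randomized algorithm for finding maximum with $O((\log n)^2)$ polynomial tests," *Information Processing Letters* **49** (1994) 39–43.

[20] L. G. Valiant, "Parallelism in comparison problems," *SIAM J. Comput.* **4** (1975) 348–355.
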